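\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ord}[1]{\langle #1\rangle}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp Smoothness Conditions for Efficient Causal Inference\\ with Missing Exposures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many observational studies covariates and outcomes are recorded for everyone, but the exposure is recorded only for some subjects. We determine how much smoothness is needed to estimate average treatment effects efficiently in this setting. Missingness may depend on the outcome, the fraction of observed exposures may tend to zero, and no density is assumed for the covariates or outcomes. We give an explicit index $\tau$, built from four H\"older exponents and the growth of the total sample relative to the number $N$ of observed exposures. If $\tau>1/2$ there is a root-$N$ consistent, asymptotically normal and efficient estimator. If $\tau<1/2$ every estimator is slower by a power of $N$. Under the usual positivity condition this at least halves the smoothness required by the existing efficiency theorem, and gives the exact minimax exponent at all smoothness levels. When exposures are rarely observed, smoothness of the imputation model can replace smoothness of both the propensity score and the outcome regression, and we find how many incomplete records this takes. We apply the estimator to studies with a partially missing instrument.
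\end{abstract}

\section{Introduction}

The exposure is often the hardest variable in an observational study to measure. In the obstetric study of \citet{zhang2016}, for instance, birthweights and covariates were nearly complete, while the exposure, maternal body mass index, was absent from about half of the records. The imbalance can be much greater when the exposure requires an assay or a chart review and the other variables come from a registry. Instrumental variable studies face the same difficulty, for example when only part of a cohort has been genotyped.

\citet{williamson2012} and \citet{zhang2016} treated this problem with parametric working models. The closest work to ours is \citet{kennedy2020}, who derived the nonparametric efficient influence function. His Theorem 2 shows that a one-step estimator is efficient if the probability of observing the exposure is bounded away from zero and certain products of nuisance errors are $o_\Pb(n^{-1/2})$. Later work extends first-order methods to incomplete exposures and confounders \citep{wen2026} and to policy learning \citep{sundberg2026}. Vanishing observation probabilities have been studied by \citet{kallus2020}, \citet{hou2021}, \citet{zhang2023} and \citet{testa2025}, mainly when outcomes are missing and under sufficient conditions on nuisance rates or sparsity. None of these papers determines the smoothness needed with a missing exposure.

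For a fully observed exposure and $d$ covariates the answer is known. The smoothness indices of the propensity score and outcome regression must sum to at least $d/2$, and higher-order estimators are efficient above this value under conditions on the covariate density \citep{robins2008,robins2009,liu2017}; see \citet{zhang2026} for extensions. Those results do not cover our problem, where both regressions must themselves be recovered through a second pair of unknown functions, and where two sample sizes are involved.

We find the sharp threshold for missing exposures. It consists of three inequalities, each of which is necessary apart from the case of equality. The second has no counterpart with complete data. It describes how the outcomes of subjects with unknown exposure can be used to learn a rough propensity score and a rough outcome regression, at a resolution that the complete records cannot reach. We prove the lower bounds in Section 2.2, construct the estimator in Section 2.3, and treat missing instruments in Section 3.

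\section{Missing Exposures}

This section defines the model, shows what no estimator can achieve in it, and then gives an estimator that reaches the resulting threshold.

\subsection{Setup}

We observe $n$ independent copies of $O=(X,R,RZ,Y)\sim\Pb$. Here $X\in[0,1]^d$ contains covariates, $Y\in[0,1]^p$ contains outcomes, $Z$ is a discrete exposure, and $R$ indicates that $Z$ is observed; $d,p\geq1$. Fix an exposure level $z$, and write $A=1(Z=z)$ and $W=(X,Y)$. The nuisance functions are
\begin{align*}
\pi(W)&=\Pb(R=1\mid W), & \lambda(W)&=\E(A\mid W,R=1),\\
\gamma(X)&=\E\{\lambda(W)\mid X\}, & m(X)&=\E\{Y\lambda(W)\mid X\}/\gamma(X).
\end{align*}
We call $\lambda$ the imputation model. If $R\ind Z\mid W$, then $\gamma$ is the propensity score and $m$ is the outcome regression $\E(Y\mid X,Z=z)$. The target is
$$\psi=\E\{m(X)\}.$$

Fix $L\geq1$ and $0<\epsilon\leq1/4$. For $\alpha>0$, let $\mathcal H(\alpha)$ be the functions on a unit cube whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $L$, and whose derivatives of the last of these orders are H\"older with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. Let $\rho=\rho_n\in(0,1]$ be a known sequence giving the order of the observed fraction. The model $\mathcal P_n$ contains all distributions for which, with $\pi^\circ=\pi/\rho$,
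$$\epsilon\leq\pi^\circ\leq1,\qquad \epsilon\leq\gamma\leq1-\epsilon,$$
$$\pi^\circ\in\mathcal H(\alpha_\pi),\qquad \lambda\in\mathcal H(\alpha_\lambda),\qquad m\in\mathcal H(\alpha_m)^p,\qquad \gamma\in\mathcal H(\alpha_\gamma)$$
for some versions of these functions. There is no further restriction on the distribution of $W$.

The number of observed exposures is of order $N=n\rho$. We assume
$$N\to\infty,\qquad \log n/\log N\to\kappa\in[1,\infty).$$
The usual positivity condition corresponds to $\rho=1$, and so to $\kappa=1$. Define the smoothness per dimension
$$a=\frac{\alpha_\pi}{d+p},\qquad l=\frac{\alpha_\lambda}{d+p},\qquad u=\frac{\alpha_m}{d},\qquad v=\frac{\alpha_\gamma}{d}.$$
Writing $\vee$ and $\wedge$ for maximum and minimum, the index that governs the problem is
\begin{equation}\label{tau}
\tau=\tau_1\wedge\tau_2\wedge\tau_3,\qquad
\tau_1=a+l,\quad \tau_2=(u\vee l)+(v\vee l),\quad \tau_3=\kappa(u+v).
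\end{equation}
We write $\Pn$ for a sample average, $\Pb f=\int f\,d\Pb$, and $\|\cdot\|$ for the $L_2(\Pb)$ norm. Constants do not depend on $n$ or $\Pb$, and all $o_\Pb$ and $O_\Pb$ statements are uniform over $\mathcal P_n$.

\subsection{Identification, Efficiency Theory \& Lower Bounds}

We begin by recalling the meaning of $\psi$ and its efficiency bound.

\begin{proposition}[\citealp{kennedy2020}, Proposition 1 and Theorem 1]
Suppose that $Y=Y^Z$, $Z\ind Y^z\mid X$ and $R\ind Z\mid W$, and that $\pi$ and $\gamma$ are bounded away from zero and one. Then $\psi=\E(Y^z)$. The nonparametric efficient influence function for $\psi$ is $\phi-\psi$, where
$$\phi(O)=m(X)+\frac{Y-m(X)}{\gamma(X)}\left[\lambda(W)+\frac{R\{A-\lambda(W)\}}{\pi(W)}\right].$$
\end{proposition}

Since $|\phi|\leq C(1+R/\rho)$, the average $\Pn(\phi-\psi)$ is $O_\Pb(N^{-1/2})$. We call an estimator \emph{efficient} if it equals $\Pn\phi+o_\Pb(N^{-1/2})$.

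Our lower bounds compare two priors on discrete distributions. They use random signs, as in \citet{robins2009}, and moment matching, as in \citet{lepski1999}. Moment matching has been applied to discrete covariates by \citet{zeng2024} and to rough designs by \citet{aronow2026}. Here we assign parameters by permuting a fixed list. This will let us perturb $(\pi,\lambda)$ while keeping $(m,\gamma)$ exactly constant in $x$.

Let $\nu$ be a measure of total mass $|\nu|$ on a finite set, each of whose elements carries a value of $R$. A \emph{site} is a copy of this set. For signs $\theta,\sigma\in\{-1,1\}$ put
\begin{equation}\label{site}
\nu_{\theta,\sigma}=(1+\sigma f_1+\sigma\theta f_2)\,\nu,\qquad |f_1|\leq s,\quad |f_2|\leq t,\quad s+t\leq1/2.
\end{equation}
Given finitely many integers $\zeta_1,\zeta_2,\dots$, let the list $\mathcal L_\theta$ contain $|\zeta_\omega|$ copies of the measure $\omega\,\nu_{\theta\operatorname{sign}(\zeta_\omega),\sigma}$, for each $\omega$ and $\sigma$. Its length $G$ and total mass do not depend on $\theta$. Take $k$ groups of $G$ sites. Independently in each group, assign the list to the sites in uniformly random order. Add any fixed measure supported elsewhere, and normalize. Let $Q_\theta$ be the resulting mixture distribution of $n$ observations.

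\begin{lemma}\label{testing}
\begin{enumerate}
\item[(a)] Take $\zeta_1=1$ and no other weights. If $f_1=f_2=0$ on $\{R=0\}$, $\nu(R=1)\leq\rho|\nu|$ and $k\geq N$, then $\mathrm{TV}(Q_1,Q_{-1})\leq CNst/\sqrt k$.
\item[(b)] For every integer $M\geq2$ there are weights, depending only on $M$, such that $\sum_\omega\omega\zeta_\omega\neq0$ and $\mathrm{TV}(Q_1,Q_{-1})\leq n^{M+1}/k^M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The two sites of a group receive $\nu_{\theta,\sigma}$ and $\nu_{\theta,-\sigma}$ for a random sign $\sigma$. Reverse the signs of $f_1,f_2$ on the second site. The group then has a measure of the form \eqref{site}, with $f_1$ and $f_2$ integrating to zero on $\{R=1\}$.

Condition on the observations with $R=0$, the observations outside the groups, and the group labels of the others. The law of this information depends on neither $\theta$ nor the signs, and the groups remain independent. If a group has $j$ observations with $R=1$, their density relative to a fixed probability measure is
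$$p_\theta=\E_\sigma\prod_{i=1}^j\{1+\sigma f_1(O_i)+\sigma\theta f_2(O_i)\}\geq2^{-j}.$$
A term of the expanded product contributes to $p_1-p_{-1}$ only if it has an odd number of factors $f_2$ and an odd number of factors $f_1$. Thus $|p_1-p_{-1}|\leq2\cdot3^jst\,1(j\geq2)$, and the squared Hellinger distance is at most $2\cdot18^js^2t^2\,1(j\geq2)$. The count equals $j$ with probability at most $(N/k)^j/j!$. By subadditivity over groups, the squared Hellinger distance between $Q_1$ and $Q_{-1}$ is at most
$$2ks^2t^2\sum_{j\geq2}(18N/k)^j/j!\leq CN^2s^2t^2/k .$$
Total variation is at most Hellinger distance.

(b) Solve a Vandermonde system and clear denominators to get integers $\zeta_1,\dots,\zeta_{M+1}$ such that $\sum_\omega\zeta_\omega\omega^j$ is zero for $j=0,2,\dots,M$ and nonzero for $j=1$. View each measure as a vector of masses, and let $F$ be a monomial of degree $j\leq M$ in these masses. The sums of $F$ over the two lists differ by
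$$\Big(\sum_\omega\zeta_\omega\omega^j\Big)\sum_\sigma\{F(\nu_{1,\sigma})-F(\nu_{-1,\sigma})\}=0.$$
Indeed the first factor vanishes if $j\neq1$, and the second vanishes if $j=1$.

The probability of any sequence of at most $M$ observations in one group is proportional to a sum, over distinct list entries, of products of such monomials. By inclusion--exclusion it is a polynomial in the sums just considered, so it does not depend on $\theta$. The group labels also have the same law under both priors. Hence the total variation is at most the probability that some group has more than $M$ observations, which is at most $k(n/k)^{M+1}$.
\end{proof}

The next theorem gives one obstruction for each term of \eqref{tau}.

\begin{theorem}\label{lower}
For every $\eta>0$ there is $c>0$ such that, for all large $n$ and each coordinate of $\psi$,
$$\inf_{\wh\psi}\sup_{\Pb\in\mathcal P_n}\Pb\big(|\wh\psi-\psi|\geq c\,r_n\big)\geq\frac14,$$
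where
$$r_n=\max\left\{N^{-1/2},\ N^{-\frac{2\tau_1}{1+2\tau_1}},\ N^{-\frac{2\tau_2}{1+2\tau_2}},\ n^{-(a+l)-\eta},\ n^{-(u+v)-\eta}\right\}.$$
\end{theorem}

\begin{proof}
For each term we give two priors on $\mathcal P_n$ with $\mathrm{TV}(Q_1,Q_{-1})\leq1/2$, such that $\psi$ is constant under each prior and the two constants differ by at least a multiple of that term. The usual reduction to testing then proves the claim. A number used as a value of $Y$ or $m$ stands for the vector with all coordinates equal to it.

We use two facts. First, values within a sufficiently small multiple of $h^\alpha$ of $1/2$, prescribed at $h$-separated points, extend to a function in $\mathcal H(\alpha)$ with range in $[1/4,3/4]$. To see this, add disjoint smooth bumps to the constant $1/2$. Second, suppose a number is attached to each $\nu_{\theta,\sigma}$, and consider the difference between its mass-weighted means over the two lists. The difference for Lemma \ref{testing}(b) equals that for Lemma \ref{testing}(a) times the nonzero constant $\sum\omega\zeta_\omega/\sum\omega|\zeta_\omega|$. So it suffices to compute it for the two-element lists. Below, $c_0$ is a small positive constant.

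\emph{The parametric term.} Let $X$ be constant, let $Y$ be uniform on $\{1/4,3/4\}$, and let $\pi=\rho/2$. Put $\lambda=(1\pm\theta t)/2$, with the plus sign at $Y=3/4$. Then $\gamma=1/2$ and $\psi=1/2+\theta t/4$. The squared Hellinger distance for one observation is $O(\rho t^2)$, so we may take $t=c_0N^{-1/2}$.

\emph{Construction 1: perturbing $\pi$ and $\lambda$.} Let $r$ be a multiple of $G$. Take regular grids of $r^d$ points $x\in[0,1]^d$ and $r^p$ points $\delta\in[1/16,1/8]^p$. The site $(x,\delta)$ is spread equally over the two points $W=(x,3/4\pm\delta)$. Form groups from sites with the same $x$, so that $k=r^{d+p}/G$. The measure $\nu_{\theta,\sigma}$ gives masses
$$1-\rho/2,\qquad \rho(1+\sigma s+\sigma\theta t)/4,\qquad \rho(1+\sigma s-\sigma\theta t)/4$$
to $\{R=0\}$, $\{R=1,A=1\}$ and $\{R=1,A=0\}$, where $s=c_0k^{-a}$ and $t=c_0k^{-l}$. At each $x$ add the point $(x,0)$, with $\pi^\circ=\lambda=1/2$ and mass equal to that of all the sites at $x$.

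The support points of $W$ are separated by a multiple of $k^{-1/(d+p)}$. At the sites,
$$\pi^\circ=\frac{1+\sigma s}{2+\rho\sigma s}=\frac12+O(s),\qquad \lambda=\frac12+\frac{\sigma\theta t}{2(1+\sigma s)}.$$
So both functions have the required extensions. If $\Lambda$ is the mass-weighted mean of $\lambda$ over the list, then at every $x$
$$\gamma=\frac{\Lambda+1/2}{2},\qquad m=\frac34\cdot\frac{\Lambda}{\Lambda+1/2}.$$
These are constants, and so satisfy all the smoothness constraints. For the two-element list, $\Lambda=1/2-\theta st(2-\rho)/\{4(1-s^2)\}$. The two values of $\psi$ therefore differ by order $st\asymp k^{-\tau_1}$. Both parts of Lemma \ref{testing} apply.

\emph{Construction 2: perturbing $\lambda$ alone.} We need $2k$ pairs $(x_j,\delta_j)\in[0,1]^d\times[1/16,1/8]^p$ such that the $x_j$ are separated by a multiple of $k^{-1/d}$, and the pairs by a multiple of the larger distance $k^{-1/(d+p)}$. Let $r$ be the least integer with $r^{d(d+p)}\geq2k$. Take $r^{d^2}$ cubes in $[0,1]^d$ whose sides and mutual gaps are of order $r^{-d}$. In each place a grid of $r^{dp}$ points, with spacing of order $r^{-d-p}$. Match the points of each cube bijectively to a grid of $r^{dp}$ values of $\delta$, with spacing of order $r^{-d}$. Keep $2k$ of these pairs.

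Site $j$ puts mass $1/4$ on each of $(x_j,1/4\pm\delta_j)$ and $(x_j,3/4\pm\delta_j)$. Set $\pi=\rho/2$. Let $\lambda=(1+\sigma s-\sigma\theta t)/2$ at the first two points and $\lambda=(1+\sigma s+\sigma\theta t)/2$ at the last two, with $s=c_0k^{-(v\vee l)}$ and $t=c_0k^{-(u\vee l)}$. Then
$$\lambda=\frac12+O(c_0k^{-l}),\qquad \gamma(x_j)=\frac{1+\sigma s}{2},\qquad m(x_j)=\frac12+\frac{\sigma\theta t}{4(1+\sigma s)},$$
and the two separation properties give all the required extensions. Lemma \ref{testing}(a) applies, and $\psi=1/2-\theta st/\{4(1-s^2)\}$. The two values differ by order $st\asymp k^{-\tau_2}$.

\emph{Construction 3: perturbing the law of $W$.} Place $Gk$ sites at covariate values separated by a multiple of $k^{-1/d}$. At a site, give $Y=0,1/2,1$ the masses
$$(1+\sigma s-\sigma\theta t)/4,\qquad(1-\sigma s)/2,\qquad(1+\sigma s+\sigma\theta t)/4,$$
with $s=c_0k^{-v}$ and $t=c_0k^{-u}$. Let $\pi=\rho/2$. Let $\lambda\in\mathcal H(\alpha_\lambda)$ be a fixed function of $y$, equal to $1/2+c_0$ at $0$ and $1$ and to $1/2-c_0$ at $1/2$. At this site
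$$\gamma=\frac12+c_0\sigma s,\qquad m=\frac12+\frac{(1+2c_0)\sigma\theta t}{4(1+2c_0\sigma s)},$$
so the required extensions exist. The mean of $m$ over $\sigma$ is $1/2-c_0(1+2c_0)\theta st/\{2(1-4c_0^2s^2)\}$. Lemma \ref{testing}(b) applies, and the two values of $\psi$ differ by order $st\asymp k^{-(u+v)}$.

\emph{Choice of $k$.} In each construction $st=c_0^2k^{-S}$, with $S=\tau_1$, $\tau_2$ or $u+v$. For Lemma \ref{testing}(a) we may assume $S<1/2$, since otherwise the parametric term is at least as large. Taking $k\asymp N^{2/(1+2S)}$ gives total variation $O(c_0^2)$ and separation of order $N^{-2S/(1+2S)}$. For Lemma \ref{testing}(b), take $M\geq2S/\eta$ and $k\asymp n^{1+2/M}$. The total variation is $O(1/n)$, and the separation is at least a multiple of $n^{-S-\eta}$.
\end{proof}

Construction 2 keeps $\pi$ and the law of $W$ fixed. When $\tau_2<1/2$, therefore, root-$N$ estimation fails even if both are known.

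\subsection{Estimation \& Inference}

Following \citet{newey2018} and \citet{mcclean2024}, we undersmooth the nuisance estimators and fit them on separate folds. Products of their errors are then controlled in expectation by products of their biases. We handle reciprocals by truncated geometric series around a pilot estimate, a device related to the expansions in \citet{robins2008}.

Two further difficulties arise. The smoother must work for every distribution of $W$. Also, inverse-weighted residuals have a large variance when smoothed at the resolution of the full sample, so we must never multiply two such terms.

Fix $\eta\in(0,1/2)$ and put
$$B=N^{1-\eta},\qquad c_*=\min(\eta/4,a,l,u,v),\qquad T=\lceil1/c_*\rceil.$$
Split the sample into a fixed number of folds of nearly equal size, as many as the steps below require.

\paragraph{The smoother.}
Let $V$ be $X$ or $W$, with dimension $e$, and let $t\in\{1,\kappa\}$. We define a regression $S^V_tF$ of a response $F(O)$ on $V$. It is coarse when $t=1$ and fine when $t=\kappa$. Let $\Phi$ be the vector of all $J$ monomials in $V$ of degree at most $\max(\alpha_\pi,\alpha_\lambda,\alpha_m,\alpha_\gamma)$. Divide one fold into batches of size $b=\lceil B^t\rceil$, discarding any remainder. Append an independent uniform coordinate to each $V_i$, giving $V_i^+\in[0,1]^{e+1}$.

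Build a tree of cells with root $[0,1]^{e+1}$. For $\ell=\lceil\log_2b\rceil$ generations halve the first $e$ sides, and for $\ell$ more generations halve the last side. Within a batch, and for each cell $C$, choose indices $I_C$ such that $\{\Phi(V_i):i\in I_C\}$ is a basis drawn from $\{\Phi(V_i):V_i^+\in C\}$ for the span of that set. Choose the basis with the largest Gram determinant, breaking ties lexicographically. Say that $C$ \emph{covers} a point $x^+=(x,x_0)\in C$ if
$$\Phi(x)=\sum_{i\in I_C}c_i\Phi(V_i)\quad\text{with all }|c_i|\leq1.$$
Visit the cells containing $x^+$ from the leaf upward, and stop at the first one that covers it. Use its coefficients as weights $c_i(x^+)$, with all other weights zero. If no cell covers $x^+$, all weights are zero. The batch estimate at $x$ is $\int_0^1\sum_ic_i(x,x_0)F(O_i)\,dx_0$, and $S_t^VF$ is the average of the batch estimates.

\paragraph{The estimator.}
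We estimate each coordinate of $\psi$ separately. In the formulas below $Y$ and $m$ denote that coordinate, while $W$ still includes all outcomes. Put $q=1/\pi^\circ$ and $g=1/\gamma$.

The pilots in Step 1 are computed once. After that, every use of a smoother takes a new fold, and every formula, including each step of an iteration, computes its distinct estimated ingredients on disjoint sets of folds. A symbol repeated within one formula denotes the same function; this includes the $\wh\lambda$ inside $\xi$. All iterations start from zero and run for $T$ steps. Write $\mathrm{Inv}(\wh h,\wt r)$ for the result of the iteration $f\leftarrow f+\wt r(1-\wh hf)$.

\begin{enumerate}
\item With $[\cdot]$ denoting truncation to $[\epsilon,1]$, set
$$\wt q=1/[S_1^W(R/\rho)],\qquad \wt g=1/[S_1^X(\wt qRA/\rho)].$$

\item Set $\wh q=\mathrm{Inv}\{S_1^W(R/\rho),\wt q\}$. Obtain $\wh\lambda$ from the iteration $f\leftarrow S_1^W\{f+\wt qR(A-f)/\rho\}$. Abbreviate the weighted residual by
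$$\xi=\wh qR(A-\wh\lambda)/\rho.$$

\item Let $\wh\gamma=S_1^X(\wh\lambda+\xi)$ if $l\leq v$, and $\wh\gamma=S_\kappa^X\wh\lambda$ otherwise. Set $\wh g_0=\mathrm{Inv}(\wh\gamma,\wt g)$. Obtain $\wh m_0$ from
$$f\leftarrow\begin{cases}S_1^X\{f+\wt g(\wh\lambda+\xi)(Y-f)\},&l\leq u,\\ S_\kappa^X\{f+\wt g\wh\lambda(Y-f)\},&l>u.\end{cases}$$

\item Let $\wh g_1$ and $\wh m_1$ be copies of $\wh g_0$ and $\wh m_0$, with two exceptions. If $\kappa u<l<\kappa v$, let $\wh g_0'$ be an independent copy of $\wh g_0$ and set
\begin{equation}\label{gone}
\wh g_1=\wh g_0+\wh g_0'\{1-\wh g_0S_\kappa^X(\wh\lambda+\xi)\}.
\end{equation}
If $\kappa v<l<\kappa u$, obtain $\wh m_1$ from
\begin{equation}\label{mone}
f\leftarrow S_\kappa^X\big[f+\wt g\{\wh\lambda(Y-f)+\xi(Y-\wh m_0)\}\big].
\end{equation}

\item On one more fold, evaluate
$$H(O)=\wh m_1+\wh g_1\wh\lambda(Y-\wh m_1)+\wh g_0\,\xi\,(Y-\wh m_0).$$
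\end{enumerate}
Rotate the folds so that each is used once in Step 5. Then $\wh\psi$ is the average of the $n$ resulting values of $H$.

\paragraph{Bias and variance.}
From now on $\lesssim$ allows a factor $C(\log n)^C$. For a nonrandom function $f$ and $s>0$, write $f=\ord s$ if
$$\|f\|_\infty\lesssim1\qquad\text{and}\qquad\Pb|f|^{1/(s\wedge1)}\lesssim1/B.$$
The symbol $\ord0$ imposes only the first bound. Boundedness and the inequalities of H\"older and Jensen give
$$\ord s+\ord{s'}=\ord{s\wedge s'},\qquad\ord s\ord{s'}=\ord{s+s'},\qquad\E(\ord s\mid X)=\ord s,\qquad\Pb|\ord s|\lesssim B^{-(s\wedge1)}.$$

For an estimated function $f$, let $\bar f$ be its pointwise mean over its training folds, with the pilots held fixed. Put $\delta_N=N^{-\eta/2}$. Call an estimated function of $W$ \emph{admissible} if
$$\|\bar f\|_\infty\lesssim1,\qquad\|\var f(\cdot)\|_\infty\lesssim\delta_N/\rho,\qquad\var\{\Pb(fh)\}\lesssim\|h\|^2/N\quad\text{for all }h\in L_2(\Pb).$$
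Call it \emph{stable} if, in addition, $\|\var f(\cdot)\|_\infty\lesssim\delta_N$. Both properties are preserved by sums, and bounded nonrandom functions are stable.

If $f$ is admissible, $f'$ is stable and they are independent, conditioning on $f'$ gives
\begin{equation}\label{product}
\var\{\Pb(ff'h)\}\lesssim\big(\E\|f'h\|^2+\|\bar fh\|^2\big)/N,
\end{equation}
and pointwise $\var(ff')=\E(f'^2)\var f+\bar f^2\var f'$. Thus $ff'$ is admissible, and it is stable if $f$ is. The following lemma, proved in the Appendix, describes the effect of smoothing.

\begin{lemma}\label{smooth}
For each $V$ and $t$ there is a nonrandom linear operator $K=K_t^V$ with these properties.
\begin{enumerate}
\item[(a)] $K\ord s=\ord s$. If $f\in\mathcal H(\alpha)$ is a function of $V$ and $\alpha$ is one of the four smoothness indices, then $Kf-f=\ord{t\alpha/e}$.
\item[(b)] Let $F=f+(R/\rho)(f_0+Af_1)$ be fitted independently of the smoother's fold, with $f$ admissible and $f_0,f_1$ stable. Then $S_t^VF$ is admissible and has mean $K\E(\bar F\mid V)$. It is stable if $f$ is stable and either $t=1$ or $f_0=f_1=0$.
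\end{enumerate}
\end{lemma}

We can now state the main result.

\begin{theorem}\label{upper}
Uniformly over $\mathcal P_n$,
$$\wh\psi-\psi=\Pn(\phi-\psi)+o_\Pb\big(N^{-1/2}+N^{-\tau+\eta}\big).$$
In particular, $\wh\psi$ is efficient if $\tau>1/2$ and $\eta\leq\tau-1/2$. In that case, for each coordinate,
$$\sqrt n(\wh\psi-\psi)/\wh\sigma\rightsquigarrow\mathcal N(0,1)$$
uniformly over distributions with $\rho\var(\phi)$ bounded away from zero, where $\wh\sigma^2$ is the sample variance of the values of $H$.
\end{theorem}

\begin{proof}
The number of folds is fixed, so it suffices to study one rotation.

\emph{The pilots.} Each pilot regression averages order $n/B=N^\eta/\rho$ independent batch estimates; for the second pilot we condition on the first. Since $\sum_i|c_i|\leq J$, these estimates are bounded by $C/\rho$ and have second moments at most $C/\rho$. By Bernstein's inequality, the deviation $D(x)$ of the average from its mean satisfies
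$$\Pr\{|D(x)|>N^{-\eta/4}\}\leq2\exp(-N^{\eta/2}/C).$$
Hence $\E\,\Pb(1\wedge|D|)^{4/\eta}\leq2/N$ for large $n$. By Markov's inequality, $1\wedge|D|=\ord{\eta/4}$ with probability at least $1-2N^{-\eta}$.

The two means are $K\pi^\circ$ and $K[\gamma+\E\{(\pi^\circ\wt q-1)\lambda\mid X\}]$. Truncation does not increase the errors. Applying Lemma \ref{smooth}(a) to the two pilots in turn gives
\begin{equation}\label{pilot}
1-\pi^\circ\wt q=\ord{c_*},\qquad1-\gamma\wt g=\ord{c_*}
\end{equation}
with probability at least $1-4N^{-\eta}$. For the rest of the proof we condition on pilots satisfying \eqref{pilot}.

\emph{Stability.} By Lemma \ref{smooth}(b) and the product rule, $\wh q,\wh\lambda,\wh\gamma,\wh g_0$ and $\wh m_0$ are stable. Indeed, in Steps 2 and 3 a factor $R/\rho$ enters only coarse smoothers. The function \eqref{gone} is admissible, because each of its products has at most one factor that is not stable. The iterates in \eqref{mone} are admissible by induction, because there $\xi$ multiplies only stable functions. The two exceptions in Step 4 exclude each other. So both of $\wh g_1,\wh m_1$ are admissible and at least one is stable.

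\emph{Biases in Steps 2 and 3.} We repeatedly use the following consequence of Lemma \ref{smooth}(a). If $e_0=\ord0$ and
\begin{equation}\label{iter}
e_{j+1}=\ord s+K\E(\ord{c_*}e_j\mid V)\qquad\text{or}\qquad e_{j+1}=\ord s+\ord{c_*}e_j,
\end{equation}
then $e_j=\ord{s\wedge jc_*}$. Since $Tc_*\geq1$, this gives $e_T=\ord s$.

Suppose $\wh h$ estimates $h\in\{\pi^\circ,\gamma\}$. One step of $\mathrm{Inv}(\wh h,\wt r)$ changes the bias $\bar f-1/h$ to
\begin{equation}\label{inv}
(1-\wt rh)(\bar f-1/h)+\wt r\bar f(h-\bar h).
\end{equation}
By \eqref{pilot} and \eqref{iter}, the result has bias $\ord s$ whenever $\wh h$ does. One step of the iteration for $\lambda$ has mean $K\{\lambda+(1-\pi^\circ\wt q)(\bar f-\lambda)\}$. It follows that
\begin{equation}\label{first}
\bar q-q=\ord a,\qquad\bar\lambda-\lambda=\ord l,\qquad\E(\bar\xi\mid W)=\pi^\circ\bar q(\lambda-\bar\lambda)=\lambda-\bar\lambda+\ord{\tau_1}.
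\end{equation}

Since $\E\{\lambda(Y-\bar f)\mid X\}=\gamma(m-\bar f)$ for a function $\bar f$ of $X$, one step of the iteration for $\wh m_0$ has mean
$$K\{m+(1-\gamma\wt g)(\bar f-m)+\ord s\}.$$
In the coarse case $s=\tau_1$ and $Km-m=\ord u$. In the fine case $s=l$ and $Km-m=\ord{\kappa u}$. Similarly, $\wh\gamma$ has mean $K(\gamma+\ord s)$, with $s=\tau_1$ in the coarse case and $s=l$ in the fine case. In every case, therefore,
\begin{equation}\label{second}
\begin{aligned}
\bar m_0-m&=\ord{u_*},&u_*&=(u\vee l)\wedge\kappa u\wedge\tau_1,\\
\bar g_0-g&=\ord{v_*},&v_*&=(v\vee l)\wedge\kappa v\wedge\tau_1.
\end{aligned}
\end{equation}

\emph{Biases in Step 4.} We claim that
\begin{equation}\label{claim}
(\bar g_1-g)(\bar m_1-m)=\ord\tau,\qquad(\bar\lambda-\lambda)\big(|\bar g_1-\bar g_0|+|\bar m_1-\bar m_0|\big)=\ord\tau.
\end{equation}

Suppose first that neither exception applies, so the second expression is zero. If $l\leq\kappa(u\wedge v)$, then $u_*+v_*\geq\tau_1\wedge\tau_2$. If $l\geq\kappa(u\vee v)$, then $u_*+v_*=\tau_3$. Either way \eqref{claim} holds.

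Next suppose $\kappa u<l<\kappa v$. Then $u_*=\kappa u$, $u\vee l=l$ and $v_*=(v\vee l)\wedge\tau_1\geq l$. Consequently $2v_*\geq l+v_*\geq\tau$. By \eqref{first}, $S_\kappa^X(\wh\lambda+\xi)$ has mean $\gamma+\ord{\kappa v\wedge\tau_1}$. The algebra in \eqref{inv} now gives
$$\bar g_1-g=(1-\gamma\bar g_0)(\bar g_0-g)+\ord{\kappa v\wedge\tau_1}=\ord{\kappa v\wedge\tau}.$$
Multiplying by $\bar m_1-m=\ord{\kappa u}$ proves the first claim. The second follows from $\bar g_1-\bar g_0=\ord{v_*\wedge\tau}$ and $l+v_*\geq\tau$.

Finally suppose $\kappa v<l<\kappa u$. Then $v_*=\kappa v$ and $l+u_*\geq\tau$. By \eqref{first}, one step of \eqref{mone} has mean
$$K\big\{m+(1-\gamma\wt g)(\bar f-m)+\wt g\,\E(\lambda-\bar\lambda\mid X)(\bar f-\bar m_0)+\ord{\tau_1}\big\}.$$
The third term in braces is $\ord l(\bar f-m)+\ord{l+u_*}$. Thus \eqref{iter} gives $\bar m_1-m=\ord{\kappa u\wedge\tau}$, and hence $\bar m_1-\bar m_0=\ord{u_*\wedge\tau}$. Both claims follow as before.

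\emph{The conditional bias.} Integrating $H$ over a new observation gives the identity
\begin{equation}\label{expansion}
\Pb H-\psi=\Pb\{(1-\gamma\wh g_1)(\wh m_1-m)\}
+\Pb\big[(\wh\lambda-\lambda)\{\wh g_1(Y-\wh m_1)-\pi^\circ\wh q\,\wh g_0(Y-\wh m_0)\}\big].
\end{equation}
By independence, its expectation is obtained by replacing each estimate with its mean. Using \eqref{claim} and $(\bar\lambda-\lambda)(1-\pi^\circ\bar q)=\ord{\tau_1}$, we get
$$|\E(\Pb H)-\psi|\lesssim B^{-(\tau\wedge1)}.$$
Including logarithmic factors, this is $o(N^{-\tau+\eta})$ if $\tau<1$ and $o(N^{-1/2})$ if $\tau\geq1$.

Each term of \eqref{expansion} is the integral of a product of two independent admissible factors. At least one of the two is stable, and both have mean $\ord{c_*}$. Since $c_*<1/2$, these means have $L_2$ norm $\lesssim B^{-c_*}$. So \eqref{product} with $h=1$ gives
$$\var(\Pb H)\lesssim(\delta_N+B^{-2c_*})/N,$$
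which is $o(1/N)$.

\emph{The empirical term.} We can write $H-\phi=f+(R/\rho)(f_0+Af_1)$, where $f$ is admissible, $f_0$ and $f_1$ are stable, and all three have mean $\ord{c_*}$. Therefore
\begin{equation}\label{ltwo}
\rho\,\E\|H-\phi\|^2\lesssim\delta_N+B^{-2c_*}.
\end{equation}
Let $\Pn'$ be the average over the evaluation fold. This fold is independent of $H$ and has size of order $n$. Hence $(\Pn'-\Pb)(H-\phi)$ has second moment $o(1/N)$. The stated expansion follows on averaging
$$\Pn'H=\Pn'\phi+(\Pn'-\Pb)(H-\phi)+(\Pb H-\psi)$$
over the rotations, with weights proportional to fold size.

\emph{Normality.} We have $\E|\phi|^j\leq C\rho^{1-j}$ for $j=1,\dots,4$. When $\rho\var(\phi)$ is bounded below, the Berry--Esseen bound for $\Pn\phi$ is thus $O(N^{-1/2})$. Also $\rho\Pn\phi^2$ has variance $O(1/N)$. Together with \eqref{ltwo}, this gives $\rho\{\wh\sigma^2-\var(\phi)\}=o_\Pb(1)$, and Slutsky's lemma completes the proof.
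\end{proof}

Above the threshold, and under the variance condition of the theorem, $\wh\psi\pm1.96\,\wh\sigma/\sqrt n$ is thus a uniformly valid asymptotic 95\% confidence interval. Combining the two theorems gives the following characterization.

\begin{corollary}\label{threshold}
\begin{enumerate}
\item If $\tau>1/2$, an efficient estimator exists. If $\tau<1/2$, the minimax error in probability is at least $N^{-1/2+c}$ for some $c>0$.
\item If $\kappa=1$, the minimax rate in probability is $n^{-\min(1/2,\,a+l,\,u+v)+o(1)}$.
\item For any $\kappa$, if $\tau_3\leq\min(1/2,\tau_1,\tau_2)$, the minimax rate in probability is $n^{-(u+v)+o(1)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorems \ref{lower} and \ref{upper} with $\eta$ arbitrarily small. Note that $2S/(1+2S)<1/2$ when $S<1/2$, that $n=N^{\kappa+o(1)}$, and that $\tau_2\geq\tau_3$ when $\kappa=1$.
\end{proof}

For comparison, take $\rho=1$ and write $\beta=\gamma m$. The efficiency condition in Theorem 2 of \citet{kennedy2020} is
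$$\|\wh\pi-\pi\|\,\|\wh\lambda-\lambda\|+\big(\|\wh\beta-\beta\|+\|\wh\gamma-\gamma\|\big)\|\wh\gamma-\gamma\|=o_\Pb(n^{-1/2}).$$
With the usual rate $n^{-s/(2s+1)}$ for smoothness per dimension $s$, this reads $al>1/4$ and $(u\wedge v)v>1/4$. It forces $a+l>1$, $u+v>1$ and $v>1/2$. Our conditions in the same setting are
$$\alpha_\pi+\alpha_\lambda>(d+p)/2,\qquad\alpha_m+\alpha_\gamma>d/2.$$
Both sums are halved, and there is no separate requirement on the propensity score.

When $\kappa>1$, efficiency is possible even if $\alpha_m+\alpha_\gamma$ is far below $d/2$. Suppose that $\tau_1\wedge\tau_2>1/2$ and $u+v<1/2$. The total sample size needed is then $n=N^{1/\{2(u+v)\}}$, up to an arbitrarily small change in the exponent. For example, let $a=l=0.3$ and $u=v=0.1$. If a constant fraction of exposures is observed, the best rate is $N^{-1/5+o(1)}$. The same number of observed exposures gives efficient root-$N$ inference when $\kappa>5/2$, and cannot do so when $\kappa<5/2$. If instead $l=0.2$, no value of $a$ or $\kappa$ gives the root-$N$ rate.

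\section{Application to Missing Instruments}

Now let $Z\in\{0,1\}$ be a partially observed instrument. Let the outcome vector be $(D,Y)$, with $D$ a binary treatment and $Y\in[0,1]$. Subscripts denote the level of $Z$, and superscripts denote the outcome coordinate. If we add exclusion and monotonicity to the assumptions of Proposition 1, the local average treatment effect is
$$\vartheta=(\psi_1^Y-\psi_0^Y)/\Delta,\qquad\Delta=\psi_1^D-\psi_0^D,$$
provided $\Delta>0$ (\citealp{imbens1994}; \citealp{kennedy2020}, Proposition 2). Let $\wh\vartheta$ be the same ratio formed from the estimators of Section 2.3. The binary coordinate does not count toward the dimension, so in this section we define $\tau$ and the estimators using $a=\alpha_\pi/(d+1)$ and $l=\alpha_\lambda/(d+1)$.

\begin{theorem}
Suppose the conditions defining $\mathcal P_n$ hold for both instrument levels, $\Delta\geq\epsilon$, and $\eta<\tau\wedge1/2$. Then, uniformly,
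$$\wh\vartheta-\vartheta=\Pn\left\{\frac{(\phi_1^Y-\phi_0^Y)-\vartheta(\phi_1^D-\phi_0^D)}{\Delta}\right\}+o_\Pb\big(N^{-1/2}+N^{-\tau+\eta}\big).$$
In particular, $\wh\vartheta$ is efficient if $\tau>1/2$ and $\eta\leq\tau-1/2$.
\end{theorem}

\begin{proof}
The dimension $e$ enters the exponent in Lemma \ref{smooth} only through the number of dyadic cubes of side $2^{-j}$ that have positive probability. For $W=(X,D,Y)$ this number is at most $2\cdot2^{j(d+1)}$. So Theorem \ref{upper} holds with the present $a$ and $l$. In particular, the denominator $\wh\Delta$ equals $\Delta+o_\Pb(1)$. Now apply Theorem \ref{upper} to the right side of
$$\wh\Delta(\wh\vartheta-\vartheta)=(\wh\psi_1^Y-\wh\psi_0^Y)-\vartheta(\wh\psi_1^D-\wh\psi_0^D).$$
The leading average has mean zero and is $O_\Pb(N^{-1/2})$. Replacing $\wh\Delta$ by $\Delta$ therefore changes only the remainder.
\end{proof}

\section{Discussion}

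We have located the smoothness threshold for efficient causal inference with a missing exposure, for every polynomial relation between the numbers of complete and incomplete records. Its three inequalities have different roles. The first limits the bias from outcome-dependent missingness. The second limits what must be learned about confounding from the observed exposures. The third limits what must be learned about it from the whole sample.

Several questions remain. We do not settle efficiency at $\tau=1/2$. When $\kappa>1$ and $\tau_1\wedge\tau_2<\tau_3\wedge1/2$, we show that the root-$N$ rate is impossible, but we do not determine the minimax exponent. The lower bounds use discrete distributions, and conditions on the density of $W$ could lower the threshold. Finally, unlike the one-step estimator, ours is tailored to H\"older classes and bounded outcomes. It uses the smoothness indices, and its number of folds is fixed but large. An adaptive version suited to moderate samples would be valuable.

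\appendix
\section{Appendix}

The maximum-volume bases in the smoother are barycentric spanners in the sense of \citet{awerbuch2004}. We bound the mass they leave uncovered with the sample compression argument of \citet{littlestone1986}.

\begin{proof}[Proof of Lemma \ref{smooth}]
Consider one batch, and let $P^+$ be the law of $V^+$. We always have $\sum_i|c_i|\leq J$. Define
$$Kf(x)=\E\int_0^1\sum_ic_i(x,x_0)f(V_i)\,dx_0.$$

\emph{Uncovered mass.} Each cell covers all the sample points it contains. Otherwise some coefficient would exceed one in absolute value, and exchanging the corresponding basis vector would increase the determinant.

Let $Q$ be the maximum, over cells, of the $P^+$-mass of the points of the cell that it does not cover. Fix a cell $C$ and a set $I$ of at most $J$ indices. Consider the points of $C$ that cannot be represented by $\{\Phi(V_j):j\in I\}$ with coefficients in $[-1,1]$. This set depends only on the observations indexed by $I$, and it contains no sample point if $I=I_C$. Condition on those observations and on one further $V_i^+$. If the set has mass above $y$, the remaining observations all avoid it with probability at most $\exp\{-y(b-J-1)\}$. There are polynomially many pairs $(C,I)$ in $b$. A union bound and integration over $y$ give
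\begin{equation}\label{uncovered}
\E(Q\mid V_i^+)\lesssim1/b.
\end{equation}

\emph{Influence of one observation.} Let $D_i$ be the set of points that visit some cell $C$ with $i\in I_C$. Then $|c_i|\leq1_{D_i}$. A leaf has mass at most $1/b$. Any other cell is visited only by points left uncovered by one of its boundedly many children, so its visitors have mass at most a constant times $Q$. Each point belongs to $2\ell+1$ cells. Therefore
\begin{equation}\label{influence}
\sum_i1_{D_i}\leq J(2\ell+1),\qquad\max_iP^+(D_i)\lesssim1/b+Q.
\end{equation}
Deleting observation $i$ leaves $I_C$ unchanged whenever $i\notin I_C$. So deletion changes no weight outside $D_i$.

\emph{Part (a).} Clearly $\|Kf\|_\infty\leq J\|f\|_\infty$. For fixed $r\geq1$, Jensen's inequality, \eqref{uncovered} and \eqref{influence} give
\begin{equation}\label{operator}
\Pb|Kf|^r\leq J^{r-1}\E\sum_iP^+(D_i)|f(V_i)|^r\lesssim\Pb|f|^r.
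\end{equation}
Thus $K\ord s=\ord s$.

Let $h(x^+)$ be the side length, in the $V$ coordinates, of the cell where the search stops. Put $h=1$ if no cell covers $x^+$. The weights of a covering cell reproduce the Taylor polynomial of $f$ at $x$, so in all cases
$$\Big|\sum_ic_i(x^+)f(V_i)-f(x)\Big|\leq Ch(x^+)^\alpha.$$
For $j\leq\ell$, a point with $h>2^{-j}$ is not covered by its cell in generation $j$. At most $C2^{je}$ such cells have positive mass. Hence $P^+(h>2^{-j})\leq C2^{je}Q$. Summing over $j$ gives $P^+h^e\leq1/b+C\ell Q$, and so $\E P^+h^e\lesssim1/b$. Put $s=(t\alpha/e)\wedge1$. Since $\alpha/s\geq e/t$ and $h\leq1$, Jensen's inequality yields
$$\Pb|Kf-f|^{1/s}\lesssim\E P^+h^{e/t}\leq(\E P^+h^e)^{1/t}\lesssim1/B.$$

\emph{Part (b).} Given the function $F$, the mean of $S_t^VF$ is $K\E(f_*\mid V)$, where
$$f_*=f+\pi^\circ f_0+\pi^\circ\lambda f_1$$
and the conditional expectation integrates over a new observation only. This proves the formula for the mean and shows that the mean is $\lesssim1$. We bound the two parts of the variance decomposition given $F$.

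The function $f_*$ is admissible, and it is stable if $f$ is. At each point, $K\E(f_*\mid V)$ integrates $f_*$ against a nonrandom signed measure of total variation at most $J$ that is absolutely continuous with respect to the law of $W$. By Minkowski's inequality, its pointwise variance is at most $J^2\|\var f_*(\cdot)\|_\infty$. For a test function $\chi$, which we may take to depend only on $V$,
$$\Pb\{\chi K\E(f_*\mid V)\}=\Pb(f_*K^*\chi).$$
The adjoint satisfies $\|K^*\chi\|\lesssim\|\chi\|$ by \eqref{operator}. Thus the conditional mean is admissible, and it is stable if $f$ is.

For the conditional variance, let $\sigma^2$ be the essential supremum of $\E\{F(O)^2\mid V\}$, with the expectation also taken over the fitted function $F$. Then $\sigma^2\lesssim1/\rho$. If $f$ is stable and $f_0=f_1=0$, then $\sigma^2\lesssim1$. A batch estimate has second moment at most $J^2\sigma^2$ at each point. There are order $n/b$ batches, and they are independent given $F$. So the expected conditional pointwise variance is at most $C\sigma^2b/n$. For large $n$ we have $b/n\leq\delta_N$, and when $t=1$ we have $b/n\leq\rho\delta_N$. These give all the required pointwise bounds.

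It remains to bound the conditional variance of integrals. Let $U$ be the integral of $\chi$ times one batch estimate, and let $U_{-i}$ be the same integral with observation $i$ deleted. Their integrands under $P^+$ agree outside $D_i$. Apply the Efron--Stein inequality given $F$, then Cauchy--Schwarz on $D_i$, and then take expectations given all the $V_j^+$. This gives
$$\E\var(U\mid F)\leq\sum_i\E(U-U_{-i})^2\leq4J^2\sigma^2\,\E\sum_iP^+(D_i)\int_{D_i}\chi^2\,dP^+\lesssim\frac{\sigma^2\|\chi\|^2}{b},$$
where the last step uses \eqref{uncovered} and \eqref{influence}. After averaging over batches the bound is $\lesssim\sigma^2\|\chi\|^2/n\lesssim\|\chi\|^2/N$, as required.
\end{proof}

\end{document}
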